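\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\eps}{\varepsilon}

\title{Matching the combinatorial bound for the floor layout problem:\\
A separation between one and two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huchette, Dey and Vielma obtain a dual bound for the floor layout problem on $N$ components by solving every subproblem on at most $k$ of them. We ask how large a linear or semidefinite relaxation must be to match this bound, if its constraints may depend on the dimensions of the components but not on the objective. In two dimensions, with fixed shapes, a large fixed $k$ and $N\to\infty$, the worst-case answer is $N^{\Theta(k)}$. Already for squares of two sizes, every semidefinite relaxation of size at most $N^{ck}$, where $c>0$ is an absolute constant, falls short by a constant factor on some objective. In one dimension the exponent need not grow with $k$. For arbitrary widths, we give an explicit linear relaxation of size $(k/\eps)^{O(k^2)}N^6$ that attains at least $1-\eps$ times the bound for every nonnegative objective.
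\end{abstract}

\section{Introduction}

A dual bound is judged by its strength and by the size of the computation behind it. For the floor layout problem (FLP), Huchette, Dey and Vielma \cite{HDV} proposed a hierarchy of bounds $\omega_2\le\omega_3\le\cdots$. Level $k$ solves the $O(N^k)$ subproblems on at most $k$ of the $N$ components and combines their values in a linear program (LP). They report that two semidefinite programming (SDP) relaxations give only $\omega_2$: the one from \cite{TAV}, and a first-level lifting of the one-dimensional problem (1D-FLP). This leaves open whether a better designed relaxation could reach level $k$ with size far below $N^k$.

The theory of extended formulations \cite{Yan,GPT,BPZ} makes it possible to study all relaxations at once. Lee, Raghavendra and Steurer \cite{LRS} derived lower bounds on SDP size from lower bounds on sum-of-squares degree. Much stronger bounds are now known for approximating several classical problems \cite{KL,PP}. Parameterized size bounds, with the cardinality of the solution as parameter, appear in \cite{GHT}. We know of no earlier result on the size needed to match $\omega_k$.

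We show that the answer depends on the dimension. In the plane, consider four large squares and $N-4$ sufficiently small ones, and relaxations whose constraints do not depend on the objective. For large fixed $k$ and large $N$, level $k$ beats every SDP of size at most $N^{ck}$ by a constant factor on some objective (Theorem~\ref{thm:sdp}). An LP that never loses to level $k$ needs size $N^{k/3-O(1)}$ (Theorem~\ref{thm:lp}). The new ingredient is a geometric encoding of quadratic $0/1$ minimization. The SDP bound then follows from \cite{LRS,Gri,Sch}.

On the line there is no such obstruction. For arbitrary widths, one LP of size $(k/\eps)^{O(k^2)}N^6$ implies, up to a factor $1-\eps$, every valid inequality on the distances among $k$ components (Theorem~\ref{thm:line}). It therefore yields a dual bound of at least $(1-\eps)\omega_k$ without enumerating the subproblems.

\section{Floor layout problem}

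Write $[N]=\{1,\dots,N\}$, and let $P(C)$ be the set of unordered pairs in $C\subseteq[N]$. The components are axis-parallel rectangles of fixed shape in the FLP, and intervals of widths $w_i>0$ in the 1D-FLP. Fixed shapes are a special case of the model in \cite{HDV}, so our lower bounds apply to that model too. A \emph{layout} places the components on the floor with centers $c_i$ and disjoint interiors. As in \cite{HDV}, the floor is large: in each direction it can hold all components in a row.

\subsection{The combinatorial bound}

For weights $p\ge0$, let $\gamma_p(C)$ be the least value of $\sum_{ij\in P(C)}p_{ij}\|c_i-c_j\|_1$ over layouts of $C$. The bound of \cite{HDV} is
\begin{equation}\label{eq:omega}
\omega_k(p)=\min\Big\{p^Td \;:\; d\ge0,\ \sum_{ij\in P(C)}p_{ij}d_{ij}\ge\gamma_p(C)\ \text{ for all } |C|\le k\Big\}.
\end{equation}
It satisfies $\gamma_p(C)\le\omega_k(p)\le\gamma_p([N])$ whenever $|C|\le k$.

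\subsection{Lifted relaxations and their size}\label{sec:model}

Fix the dimensions of the components. Let $D$ be the set of vectors $d$ for which some layout of $[N]$ has $\|c_i-c_j\|_1\le d_{ij}$ for all pairs. An \emph{SDP relaxation of size $r$} is a set $K\supseteq D$ that is the projection of a system consisting of linear equations and one linear matrix inequality of order $r$. An \emph{LP relaxation of size $r$} has $r$ linear inequalities in place of the matrix inequality. The resulting dual bound is
\[
\beta_K(p)=\inf\{p^Td: d\in K\}.
\]
The set $K$ may depend arbitrarily on the dimensions, but the same $K$ serves all $p$.

A relaxation that contains only the exact distance vectors can be closed upwards with $\binom N2$ more inequalities, and this does not change $\beta_K(p)$ for $p\ge0$. The model thus covers the SDP of \cite{TAV} and every level of the usual lifting hierarchies.

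Size $2^{O(k^2)}N^k$ always suffices to match level $k$. Indeed, choosing a separating direction for each pair writes the layouts of $C$, together with their distance variables, as a union of at most $4^{|P(C)|}$ polyhedra. Impose Balas's formulation \cite{Bal} of the convex hull of this union for every $|C|\le k$. Each $d$ in the resulting LP relaxation is feasible for \eqref{eq:omega}.

We use the factorization theorem in the following form. The \emph{psd rank} of a matrix $M$ is the least order of positive semidefinite matrices $U_S,V_x$ with $M_{S,x}=\operatorname{tr}(U_SV_x)$.

\begin{fact}[\cite{Yan,GPT,BPZ}]\label{fact:factor}
Let $K$ be an SDP relaxation of size $r$. Take finitely many points $d^x\in K$ and affine functions $g_S$ that are nonnegative on $K$. Then the matrix $(g_S(d^x))_{S,x}$ has psd rank at most $r+1$. If $K$ is an LP relaxation, this matrix is a sum of at most $r+1$ nonnegative matrices of rank one.
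\end{fact}

\section{Lower bounds for the FLP}

Let $\mathcal I(N,\tau)$ consist of four squares of side $2$ and $N-4$ squares of side $2\tau$, and put $n=\lfloor(N-4)/3\rfloor$.

\subsection{Encoding a quadratic function}

A component that is pulled strongly towards a large square settles at the midpoint of one of its sides. The four midpoints are equidistant in the Manhattan norm. Placing the other three large squares at three of the sides therefore turns the layout of the small squares into a three-terminal cut problem. Such cuts are known to express maximum cut \cite{DJPSY}. We need a version in which one family of layouts works for every choice of active components.

For a function $f$ on $\{0,1\}^m$, let $\|f\|$ be the sum of the absolute values of the nonconstant coefficients in its multilinear expansion. For $S\subseteq[n]$, let $x_S$ list the coordinates of $x$ in $S$ in increasing order of index.

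\begin{proposition}\label{prop:encode}
For every $f:\{0,1\}^m\to\mathbb R$ of degree at most two, there are numbers $0\le W\le600\|f\|$ and $0\le\Gamma\le3W$ with the following property. Suppose that $n\ge m$, $0<\delta\le1$ and $0<\tau\le\delta/(4N)$. Then for $\mathcal I(N,\tau)$ there are points $d^x\in D$, indexed by $x\in\{0,1\}^n$, and weights $p^S\ge0$, indexed by the $m$-subsets $S\subseteq[n]$, such that
\[
\omega_{3m+4}(p^S)\ge\Gamma
\qquad\text{and}\qquad
(p^S)^Td^x=\Gamma+2\big(f(x_S)-\min f\big)+\delta W .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:encode}.
\end{proof}

\subsection{SDP relaxations}

We combine the encoding with two published results.

\begin{fact}[{\cite[Theorem 1.8]{LRS}}]\label{fact:lrs}
Suppose that $g:\{0,1\}^m\to\mathbb R_+$ is not a sum of squares of functions of degree at most $L$. Then there is $C_g>0$ such that, for all $n\ge2m$, the matrix $(g(x_S))$ indexed by the $m$-subsets $S\subseteq[n]$ and by $x\in\{0,1\}^n$ has psd rank at least $C_g(n/\log n)^{(L-1)/2}$.
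\end{fact}

\begin{fact}[\cite{Gri,Sch}]\label{fact:xor}
There are a positive integer $\Delta$ and a number $\eta>0$ such that, for all large $\nu$, some system of $\Delta\nu$ equations $x_i+x_j+x_l\equiv b_e\pmod2$ in $\nu$ variables has the following properties. The number $\viol(x)$ of violated equations is at least $\Delta\nu/3$ for all $x\in\{0,1\}^\nu$. For no $\theta>0$ is $\viol-\theta$ a sum of squares of functions of degree at most $\eta\nu$.
\end{fact}

\begin{theorem}\label{thm:sdp}
Let $\eps_0=10^{-6}$. There are absolute constants $c>0$ and $k_0$ such that the following holds for every fixed $k\ge k_0$, all sufficiently large $N$, and $0<\tau\le\eps_0/N$. If $K$ is an SDP relaxation for $\mathcal I(N,\tau)$ of size at most $N^{ck}$, then
\[
\beta_K(p)<(1-\eps_0)\,\omega_k(p)\qquad\text{for some }p\ge0 .
\]
\end{theorem}

\begin{proof}
Take the system of Fact~\ref{fact:xor} with $\nu=\lfloor(k-4)/(3\Delta+3)\rfloor$. Introduce a binary variable $y_e$ for each equation $e$, and set
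\[
f(x,y)=\sum_e\,(x_i+x_j+x_l-b_e-2y_e)^2 .
\]
This function has $m=(\Delta+1)\nu$ variables, so $3m+4\le k$. A violated equation contributes at least $1$, so $\min f\ge\Delta\nu/3$. Also $\|f\|\le36\Delta\nu$. Apply Proposition~\ref{prop:encode} with $\delta=4\eps_0$. Then $W\le64800\min f$, and hence
\[
\theta:=\min f-\tfrac12(\delta W+\eps_0\Gamma)\ \ge\ \min f-\tfrac72\eps_0W\ >\ 0 .
\]
The function $g=f-\theta$ is nonnegative and does not depend on $N$.

Substitute for $y_e$ the majority of $x_i,x_j,x_l$, which has degree three. Then $x_i+x_j+x_l-2y_e$ becomes the parity of the three bits, so $g$ becomes $\viol-\theta$. By Fact~\ref{fact:xor}, $g$ is not a sum of squares of functions of degree at most $L=\eta\nu/3$.

Now let $K$ have size $r$ and satisfy $\beta_K(p)\ge(1-\eps_0)\omega_k(p)$ for all $p\ge0$. Each function $d\mapsto(p^S)^Td-(1-\eps_0)\Gamma$ is nonnegative on $K$. Its value at $d^z$, for $z\in\{0,1\}^n$, is $2g(z_S)$. Facts~\ref{fact:factor} and~\ref{fact:lrs} give
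\[
r+1\ge C_g(n/\log n)^{(L-1)/2}.
\]
For suitable $c$ and $k_0$, the exponent is at least $2ck$ whenever $k\ge k_0$. Hence $r>N^{ck}$ for large $N$.
\end{proof}

With the construction in Section~\ref{sec:model}, this shows that the worst-case size needed for fixed shapes is $N^{\Theta(k)}$. We have not tried to optimize $\eps_0$.

\subsection{LP relaxations}

For LPs that match $\omega_k$ without loss, we obtain an explicit exponent. The matrix that arises is a shift of the lopsided unique disjointness matrix, whose nonnegative rank is studied in \cite[Section 7.2]{LRS}. We bound it directly using sunflowers. A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set, the kernel. The parts outside the kernel are its petals. Any family of more than $m!\,q^m$ sets of size $m$ contains a sunflower with $q$ members \cite{ER}.

\begin{theorem}\label{thm:lp}
Fix $k\ge7$, put $m=\lfloor(k-4)/3\rfloor$, and let $0<\tau\le N^{-k}$. Every LP relaxation $K$ for $\mathcal I(N,\tau)$ with $\beta_K(p)\ge\omega_k(p)$ for all $p\ge0$ has size $\Omega\big((N/\log N)^m\big)$ as $N\to\infty$. The implied constant depends only on $k$.
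\end{theorem}

\begin{proof}
Let $r$ be the size. We may assume that $r+1\le n^m$. Apply Proposition~\ref{prop:encode} to $f=(x_1+\dots+x_m-1)^2$ with $\delta=4N^{1-k}$, and identify $x$ with its support. By Fact~\ref{fact:factor}, the matrix
\[
(p^S)^Td^x-\Gamma=2(|S\cap x|-1)^2+\delta W
\]
is a sum of at most $r+1$ terms $u(S)v(x)$ with $u,v\ge0$. For large $N$ its entries are at most $4m^2$, so we can scale each term to have $u,v\le2m$.

Put $\zeta=1/(mn^m)$. To each term associate the rectangle $\mathcal A\times\mathcal B$, where $\mathcal A=\{S:u(S)\ge\zeta\}$ and $\mathcal B=\{x:v(x)\ge\zeta\}$. If $S\cap x=\emptyset$, then some term is at least $2/n^m$ at $(S,x)$, so the pair lies in a rectangle. If $|S\cap x|=1$, then the pair lies in no rectangle, because $\delta W<\zeta^2$ for large $N$.

Fix a rectangle, let $x$ be uniformly random, and put $q=\lceil2^mm\ln n\rceil+1$. Suppose that $S$ belongs to a sunflower of $q$ members of $\mathcal A$. If $x\in\mathcal B$ and $S\cap x=\emptyset$, then $x$ misses the kernel, so none of the other $q-1$ petals meets $x$ in exactly one element. These petals are disjoint and nonempty, and have size at most $m$. Therefore
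\[
\Pr[x\in\mathcal B,\ S\cap x=\emptyset]\le(1-2^{-m})^{q-1}\le n^{-m}.
\]
At most $m!\,q^m$ members of $\mathcal A$ belong to no such sunflower. Hence these probabilities, summed over all $S\in\mathcal A$, total at most $m!\,q^m+1$. Since the rectangles cover all disjoint pairs,
\[
(r+1)(m!\,q^m+1)\ge2^{-m}\binom nm . \qedhere
\]
\end{proof}

The weights $p^S$ involve at most $k$ components. The difficulty for a relaxation is that it must be prepared for every such set. Theorems~\ref{thm:sdp} and~\ref{thm:lp} therefore bound the size of formulations, and do not bound the running time of algorithms that inspect $p$ first.

\section{A small relaxation for the 1D-FLP}

On the line, the combinatorial bound can be matched within any fixed relative error by an LP whose exponent in $N$ is constant. The LP describes short windows of a layout, and records only hash values of the components in a window. Many subproblems can then share one group of variables.

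Several tools are borrowed. Hashing of this kind comes from color coding \cite{AYZ} and was used for extended formulations in \cite{KPT}. Averaging over windows is the shifting technique \cite{HM}. Betweenness variables were used for the 1D-FLP in \cite{Ama}, and our rounding step is the threshold rounding for line metrics from \cite{CKNZ}.

For an order $\pi$ of the components, let $b^v_{ij}(\pi)$ equal $1$ if $v$ is strictly between $i$ and $j$, equal $\frac12$ if $v\in\{i,j\}$, and equal $0$ otherwise. Every layout with order $\pi$ has $|c_i-c_j|\ge\sum_vw_vb^v_{ij}(\pi)$, with equality if there are no gaps.

Number the components so that $w_1\ge\dots\ge w_N$. Given $k\ge2$ and $0<\eps<1$, set
\[
\alpha=\frac\eps4,\qquad
R=\min\Big\{\frac{w_1}{w_N},\Big(\frac{2k}\alpha\Big)^k\Big\},\qquad
B=\Big\lceil\frac{4kR}\alpha\Big\rceil,\qquad
H=\Big\lceil\frac{B^2}\alpha\Big\rceil .
\]

\subsection{Splitting a subproblem}\label{sec:split}

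Fix $p\ge0$ and a set $C$ with $2\le|C|\le k$. For $G,U\subseteq C$, define
\[
\gamma^G(U)=\min_\pi\sum_{ij\in P(U)}p_{ij}\sum_{v\in G\cap U}w_vb^v_{ij}(\pi),
\]
where $\pi$ ranges over the orders of $U$. This is the optimal value on $U$ when the components outside $G$ are shrunk to points. In particular, $\gamma^C(C)=\gamma_p(C)$.

We first split by width. List $C$ by increasing index, and start a new group whenever the width drops by a factor greater than $2k/\alpha$. Call the groups $G_1,G_2,\dots$. Within a group, widths differ by a factor of at most $R$.

\begin{lemma}\label{lem:scales}
$\gamma_p(C)\le(1+\alpha)\sum_g\gamma^{G_g}(C)$.
\end{lemma}

\begin{proof}
Take an order attaining $\gamma^{G_g}(C)$ and pack it without gaps, giving width zero to the components outside $G_g$. Let $c^g_i$ be the center of $i$. A member of $G_g$ shares its value of $c^g$ with no other component. The vectors $(c^1_i,c^2_i,\dots)$ are therefore distinct. Let $\pi$ order $C$ lexicographically by these vectors.

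Fix a pair $ij$, and let $g$ be the first index with $c^g_i\ne c^g_j$. Any $v$ with $b^v_{ij}(\pi)>0$ agrees with both $i$ and $j$ in the earlier coordinates, so it lies in no earlier group. If $v\in G_g$ is strictly between $i$ and $j$ in $\pi$, then $c^g_v$ is strictly between $c^g_i$ and $c^g_j$. Thus $G_g$ contributes at most $|c^g_i-c^g_j|$ to $\sum_vw_vb^v_{ij}(\pi)$.

Let $\underline w$ be the least width in $G_g$. The later groups have total width at most $\alpha\underline w/2$, while $|c^g_i-c^g_j|\ge\underline w/2$. Hence $\sum_vw_vb^v_{ij}(\pi)\le(1+\alpha)|c^g_i-c^g_j|$. Multiply by $p_{ij}$ and sum over the pairs.
\end{proof}

We next split by position. The following lemma shares the optimal value among the components, so that the amount a window must certify is linear in its contents.

\begin{lemma}\label{lem:shares}
Let $G\subseteq C$ and $\Lambda=\sum_{v\in G}w_v$. There are numbers $\psi_i\ge0$ with $\sum_{i\in C}\psi_i=\gamma^G(C)$ such that, for every $U\subseteq C$,
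\[
\sum_{i\in U}\psi_i\le\gamma^G(U)+\Lambda\sum_{i\in U,\ j\in C\setminus U}p_{ij}.
\]
\end{lemma}

\begin{proof}
In an order attaining $\gamma^G(C)$, give each member of a pair half the cost of that pair, and let $\psi_i$ be the total given to $i$. Restricting this order shows that $\gamma^G(C\setminus U)\le\sum_{i\in C\setminus U}\psi_i$. Hence $\sum_{i\in U}\psi_i\le\gamma^G(C)-\gamma^G(C\setminus U)$. Concatenating optimal orders of $U$ and $C\setminus U$ gives
\[
\gamma^G(C)\le\gamma^G(U)+\gamma^G(C\setminus U)+\Lambda\sum_{i\in U,\ j\in C\setminus U}p_{ij}. \qedhere
\]
\end{proof}

\subsection{The formulation}

Let $\mathcal H$ be a family of $O(N^2)$ maps $h:[N]\to[H]$ such that $h(u)=h(v)$ for at most a fraction $1/H$ of the family whenever $u\ne v$. Carter and Wegman \cite{CW} give an explicit one.

A \emph{test} is a triple $(V,h,T)$, where $V\subseteq[N]$ is a nonempty set of consecutive indices, $h\in\mathcal H$, and $T\subseteq[H]$ has at most $k$ elements. A component $v$ is \emph{marked} in the test if $v\in V$ and $h(v)\in T$.

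A \emph{word} of the test is a sequence $\sigma=(\sigma_1,\dots,\sigma_l)$ of distinct elements of $T$, with length $l=|\sigma|\ge0$. It has \emph{slots} $0,1,\dots,2l+2$. Slots $0$ and $2l+2$ are \emph{outer}, and the others are \emph{inner}. Every component may use the outer slots. An unmarked component may also use the odd slots. A marked component $v$ may also use slot $2t$ if $\sigma_t=h(v)$. The word stands for the marked components of a window, the odd slots for the spaces around them, and the outer slots for the two sides of the window.

All variables are nonnegative. Besides $d_{ij}$, there are variables $b^v_{ij}$ and $\phi^{V,h}_i$, subject to
\begin{subequations}\label{eq:lp}
\begin{align}
d_{ij}&\ge\sum_vw_vb^v_{ij} &&\forall\, ij,\label{lp:d}\\
\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\phi^{V,h}_i&\le\frac\alpha2 &&\forall\, V,i.\label{lp:phi}
\intertext{Each test has its own variables $y^\sigma$, $x^\sigma_{i,q}$ and $s^\sigma_{ij,q}$, indexed by its words $\sigma$ and their slots $q$. We fix $x^\sigma_{i,q}=0$ if $i$ may not use slot $q$, and impose}
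\sum_qx^\sigma_{i,q}&=y^\sigma &&\forall\,\sigma,i,\label{lp:mass}\\
\Big|\sum_{q'\le q}\big(x^\sigma_{i,q'}-x^\sigma_{j,q'}\big)\Big|&\le s^\sigma_{ij,q} &&\forall\,\sigma,ij,q,\label{lp:sep}\\
\sum_\sigma\sum_{q\text{ inner}}x^\sigma_{i,q}&\ge1-\phi^{V,h}_i &&\forall\, i,\label{lp:cover}\\
\sum_{(\sigma,t):\,\sigma_t=a}\tfrac12\big(s^\sigma_{ij,2t-1}+s^\sigma_{ij,2t}\big)&\le\sum_{v\in V:\,h(v)=a}b^v_{ij} &&\forall\, ij,\ a\in T,\label{lp:letter}\\
\sum_\sigma\big(s^\sigma_{ij,0}+s^\sigma_{ij,2|\sigma|+1}\big)&\le\frac4B\sum_{v\in V}b^v_{ij} &&\forall\, ij.\label{lp:ends}
\end{align}
\end{subequations}
Let $K_{k,\eps}$ be the projection of \eqref{eq:lp} onto $d$. Given an assignment of components to slots, we say that $q$ \emph{separates} $i$ and $j$ if exactly one of them has a slot at most $q$. The variable $s^\sigma_{ij,q}$ measures this event, and $\phi$ accounts for windows lost to hash collisions.

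\begin{proposition}\label{prop:valid}
$K_{k,\eps}$ is an LP relaxation of size $(kR/\eps)^{O(k)}N^6\le(k/\eps)^{O(k^2)}N^6$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:valid}.
\end{proof}

\subsection{Quality of the bound}

\begin{theorem}\label{thm:line}
Consider the 1D-FLP with arbitrary positive widths, and let $k\ge2$ and $0<\eps<1$. Every $d\in K_{k,\eps}$ satisfies
\[
\sum_{ij\in P(C)}p_{ij}d_{ij}\ge(1-\eps)\gamma_p(C)\qquad\text{for all }p\ge0\text{ and all }|C|\le k.
\]
Consequently, $(1-\eps)\,\omega_k(p)\le\beta_{K_{k,\eps}}(p)\le\gamma_p([N])$ for all $p\ge0$.
\end{theorem}

\begin{proof}
Fix a solution of \eqref{eq:lp}, weights $p\ge0$, and a set $C$ with $2\le|C|\le k$. Let $G$ be one of the groups from Section~\ref{sec:split}, and take $\Lambda$ and $\psi$ from Lemma~\ref{lem:shares}. Put $V=\{\min G,\dots,\max G\}$. Then $V\cap C=G$, and $\Lambda\le kRw_v$ for every $v\in V$. We claim that
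\begin{equation}\label{eq:group}
(1-\alpha)\gamma^G(C)\le(1+2\alpha)\sum_{ij\in P(C)}p_{ij}\sum_{v\in V}w_vb^v_{ij}.
\end{equation}

Let $h\in\mathcal H$ be injective on $G$, and consider the test $(V,h,h(G))$. The marked members of $C$ are exactly the members of $G$. Fix a word $\sigma$ of length $l$, and let $u_t\in G$ be defined by $h(u_t)=\sigma_t$.

For $\theta\in(0,y^\sigma]$, assign each $i\in C$ to the first slot $q$ with $\sum_{q'\le q}x^\sigma_{i,q'}\ge\theta$. Such a slot exists by \eqref{lp:mass}, and $i$ may use it because $x^\sigma_{i,q}>0$. The set of $\theta$ that assign $i$ to $q$ has measure $x^\sigma_{i,q}$. Let $\chi_{ij,q}(\theta)$ indicate that $q$ separates $i$ and $j$. By \eqref{lp:sep}, its integral is at most $s^\sigma_{ij,q}$.

Let $U$ be the set of members of $C$ assigned to inner slots. Order $U$ by slot, breaking ties arbitrarily, and call this order $\pi$. A member of $G\cap U$ equals some $u_t$ and is the only member of $C$ in slot $2t$. For this member, $b^{u_t}_{ij}(\pi)=\frac12(\chi_{ij,2t-1}+\chi_{ij,2t})$ for all $ij\in P(U)$. A pair with exactly one member in $U$ is separated by $0$ or by $2l+1$. Lemma~\ref{lem:shares} therefore gives
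\[
\sum_{i\in U}\psi_i\le\sum_{ij\in P(C)}p_{ij}\Big[\sum_{t=1}^l\frac{w_{u_t}}2\big(\chi_{ij,2t-1}+\chi_{ij,2t}\big)+\Lambda\big(\chi_{ij,0}+\chi_{ij,2l+1}\big)\Big].
\]
Integrate over $\theta$ and sum over $\sigma$. Using \eqref{lp:cover} on the left and \eqref{lp:letter}--\eqref{lp:ends} on the right, we obtain
\begin{equation}\label{eq:onehash}
\sum_{i\in C}\psi_i\big(1-\phi^{V,h}_i\big)\le\sum_{ij\in P(C)}p_{ij}\sum_{v\in V}\Big[\sum_{u\in G:\,h(u)=h(v)}w_u+\frac{4\Lambda}B\Big]b^v_{ij}.
\end{equation}

Since $\binom k2/H\le\frac12$, at least half of the maps in $\mathcal H$ are injective on $G$. Average \eqref{eq:onehash} over these maps. By \eqref{lp:phi}, the average of $\phi^{V,h}_i$ is at most $\alpha$. Two distinct components collide under at most a fraction $2/H$ of these maps. The bracket therefore has average at most
\[
w_v+\frac{2\Lambda}H+\frac{4\Lambda}B\le(1+2\alpha)w_v .
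\]
This proves \eqref{eq:group}.

The sets $V$ of different groups are disjoint. Summing \eqref{eq:group} over the groups, and applying \eqref{lp:d} and Lemma~\ref{lem:scales}, yields
\[
\sum_{ij\in P(C)}p_{ij}d_{ij}\ge\frac{1-\alpha}{(1+2\alpha)(1+\alpha)}\,\gamma_p(C)\ge(1-\eps)\gamma_p(C).
\]
Thus $d/(1-\eps)$ is feasible for \eqref{eq:omega}, which gives the lower bound on $\beta_{K_{k,\eps}}(p)$. The upper bound holds because $K_{k,\eps}\supseteq D$.
\end{proof}

\subsection{Computational complexity}

Formulation \eqref{eq:lp} is explicit. For rational data, a valid dual bound of at least $(1-\eps)\omega_k$ can therefore be computed in time $(k/\eps)^{O(k^2)}$ times a polynomial in the input length whose degree does not depend on $k$. If $\eps$ is fixed and $w_1/w_N$ is bounded, the size remains polynomial for $k=O(\log N/\log\log N)$, whereas the number of constraints in \eqref{eq:omega} becomes superpolynomial. The constants are large, and we do not propose \eqref{eq:lp} for practical use. We leave open whether the factor $1-\eps$ can be removed for arbitrary widths.

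\appendix

\section{Proof of Proposition \ref{prop:encode}}\label{app:encode}

\paragraph{A tripartite function.}
Write $f=f_0+\sum_if_ix_i+\sum_{i<j}f_{ij}x_ix_j$, and put $M_j=\sum_{i<j}|f_{ij}|$. For $a^1,a^2,a^3\in\{0,1\}^m$, define
\begin{align*}
F={}&f_0+\sum_if_ia^1_i+\sum_{f_{ij}>0}f_{ij}\,a^1_ia^3_j+\sum_{f_{ij}<0}f_{ij}\,a^1_i(1-a^2_j)\\
&+\sum_jM_j\big[(a^1_j+a^2_j-1)^2+(a^2_j+a^3_j-1)^2\big].
\end{align*}
Then $F(x,\mathbf1-x,x)=f(x)$. If the $j$th bracket vanishes, then $a^3_j=1-a^2_j=a^1_j$. Otherwise the bracket is at least $1$, and its term pays for replacing $a^3_j$ and $1-a^2_j$ by $a^1_j$ in the first line. Hence $F\ge f(a^1)$, and $\min F=\min f$.

In the multilinear expansion of $F$, each quadratic monomial has a nonnegative coefficient and involves two different superscripts. Since $(a+b-1)^2=1-a-b+2ab$ on $\{0,1\}^2$, we have $\|F\|\le10\|f\|$.

\paragraph{A three-terminal cut.}
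We build a weighted graph on terminals $t_1,t_2,t_3$ and vertices $(i,s)\in[m]\times\{1,2,3\}$, reading $s$ cyclically in $\{1,2,3\}$. For a labeling $\lambda$ with labels in $\{1,2,3,4\}$, let $\cut(\lambda)$ be the weight of the edges whose ends have different labels. Call $\lambda$ \emph{regular} if $\lambda(t_s)=s$ and $\lambda(i,s)\in\{s,s+1\}$ for all $i,s$. Regular labelings correspond to triples $(a^1,a^2,a^3)$, where $a^s_i=1$ means $\lambda(i,s)=s+1$.

Under a regular labeling, the edges from $(i,s)$ to $(j,s+1)$, to $t_s$ and to $t_{s+1}$ have the respective cut indicators
\[
1-a^s_i+a^s_ia^{s+1}_j,\qquad a^s_i,\qquad 1-a^s_i .
\]
Any two distinct superscripts are cyclically consecutive. We can therefore use edges of the first kind for the quadratic monomials of $F$, and edges of the other two kinds to correct the linear terms. This gives nonnegative weights of total at most $2\|F\|$ such that $\cut-F$ is constant on regular labelings.

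Let $\deg(v)$ be the weighted degree at this stage. For each $v=(i,s)$, add $\deg(v)$ to the weights of both $vt_s$ and $vt_{s+1}$. On regular labelings this adds a constant. Suppose that each terminal has its own index as label, and that $v=(i,s)$ has a label outside $\{s,s+1\}$. Relabeling $v$ by $s$ saves $\deg(v)$ on the added weights and loses at most $\deg(v)$ on the old ones. Also, $\cut$ is invariant under renaming the labels. Its minimum $\cut^*$ over labelings with distinct terminal labels is therefore attained by a regular labeling, and
\begin{equation}\label{eq:cut}
\cut(\lambda)-\cut^*=F(a^1,a^2,a^3)-\min f\qquad\text{for regular }\lambda .
\end{equation}
No edge joins two terminals, and the total weight $W_0$ is at most $10\|F\|\le100\|f\|$.

\paragraph{The weights.}
Identify the terminals with three of the large squares, and call the fourth $o$. Identify the other vertices with small squares. Keep the edge weights of the graph. Join $o$ to each vertex $v$ with weight equal to the final weighted degree of $v$, increased by $W_0$ if $v$ is a terminal. The total weight is $W=6W_0\le600\|f\|$.

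Let $e_1,\dots,e_4$ be $(1,0),(0,1),(-1,0),(0,-1)$. Put $\mu_v=2$ for terminals and $\mu_v=1$ for small squares. The \emph{ideal position} of $o$ is the origin, and that of $v$ under a labeling $\lambda$ is $\mu_ve_{\lambda(v)}$. An edge $uv$ of the graph has ideal length $|\mu_u-\mu_v|$ if it is not cut, and $|\mu_u-\mu_v|+2$ if it is cut. The ideal cost is thus $\Gamma_0+2\cut(\lambda)$, where $\Gamma_0$ does not depend on $\lambda$. Define $\Gamma=\Gamma_0+2\cut^*$. Pairs of positive weight have ideal length at most $3$, so $0\le\Gamma\le3W$.

Consider any layout of these $3m+4$ squares, in coordinates with $c_o=0$. Non-overlap with $o$ gives $\|c_v\|_\infty\ge\mu_v$. Choose $\lambda(v)$ so that $e_{\lambda(v)}^Tc_v=\|c_v\|_\infty$. Then
\[
\xi_v:=\|c_v-\mu_ve_{\lambda(v)}\|_1=\|c_v\|_1-\mu_v .
\]
Moving $v$ to its ideal position shortens $ov$ by exactly $\xi_v$, and lengthens each other pair at $v$ by at most $\xi_v$. The layout therefore costs at least
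\[
\Gamma_0+2\cut(\lambda)+W_0(\xi_{t_1}+\xi_{t_2}+\xi_{t_3}).
\]
If the terminal labels are distinct, this is at least $\Gamma$. Otherwise two terminals have the same ideal position. Their centers are at distance at least $2$, so the cost is at least $\Gamma_0+2W_0\ge\Gamma$.

Now name $3n$ of the small squares of $\mathcal I(N,\tau)$ by $[n]\times\{1,2,3\}$. For an $m$-subset $S$, identify $S$ with $[m]$ in increasing order. Let $p^S$ place the above weights on the four large squares and on $S\times\{1,2,3\}$, and zero elsewhere. We have shown that this subproblem has value at least $\Gamma$, so $\omega_{3m+4}(p^S)\ge\Gamma$.

\paragraph{The layouts.}
For $x\in\{0,1\}^n$, give the $3n$ named squares the regular labeling $(x,\mathbf1-x,x)$, and give any remaining small square label $4$. Center $o$ at the origin and $t_s$ at $(2+2\tau)e_s$. Number the small squares $j=0,\dots,N-5$. If square $j$ has label $s$, center it at $(1+\tau)e_s+2j\tau e_s^\perp$, where $e_s^\perp$ is $e_s$ turned by a right angle.

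Since $2N\tau\le\frac12$, all squares with label $s$ lie in the half-strip $\{z:e_s^Tz\ge1,\ |(e_s^\perp)^Tz|\le1\}$, and they do not overlap there. The four half-strips and $o$ have disjoint interiors. This is therefore a layout, and it fits on a floor of side $7$.

Every center is within distance $2N\tau\le\delta/2$ of its ideal position. Hence the vector $d^x$ obtained by adding $\delta$ to every ideal distance lies in $D$. By \eqref{eq:cut},
\[
(p^S)^Td^x=\Gamma+2\big(f(x_S)-\min f\big)+\delta W .
\]
This completes the proof.\qed

\section{Proof of Proposition \ref{prop:valid}}\label{app:valid}

There are $O(N^4)(H+1)^k$ tests and at most $(k+1)^k$ words per test. Each word accounts for $O(kN^2)$ variables and constraints. Since $H=(kR/\eps)^{O(1)}$ and $R\le(8k/\eps)^k$, the size is as stated.

It remains to show that $D\subseteq K_{k,\eps}$. Let $d$ dominate the distances of a layout with order $\pi$. Set $b=b(\pi)$, so that \eqref{lp:d} holds.

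Fix $V$, and let $\rho(i)$ be the number of members of $V$ strictly to the left of $i$. The function $\rho$ is nondecreasing along $\pi$ and injective on $V$. For $z=1-B,\dots,|V|$, define the \emph{window}
\[
J_z=\{i\in[N]:z\le\rho(i)<z+B\}.
\]
Each component lies in $J_z$ for exactly $B$ values of $z$, and $|J_z\cap V|\le B$. Call $J_z$ \emph{clean} for $h$ if $h$ is injective on $J_z\cap V$. Let $\phi^{V,h}_i$ be the fraction of the $B$ windows containing $i$ that are not clean. A given window fails to be clean for at most a fraction $\binom B2/H\le\alpha/2$ of the maps, which proves \eqref{lp:phi}.

Fix a test $(V,h,T)$ and a clean window $J_z$. Its marked components $v_1,\dots,v_l$, read from left to right, give the word $\sigma=(h(v_1),\dots,h(v_l))$. Assign component $i$ to the following slot:
\[
\begin{cases}
0&\text{if }\rho(i)<z,\\
2t&\text{if }i=v_t,\\
2t+1&\text{if $i\in J_z$ is unmarked and exactly $t$ of $v_1,\dots,v_l$ precede it},\\
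2l+2&\text{if }\rho(i)\ge z+B .
\end{cases}
\]
Each component receives a slot that it may use. Let the window contribute $1/B$ to $y^\sigma$, to $x^\sigma_{i,q}$ when $i$ has slot $q$, and to $s^\sigma_{ij,q}$ when $q$ separates $i$ and $j$. Define the variables of the test by summing these contributions over the clean windows. Constraints \eqref{lp:mass} and \eqref{lp:cover} hold with equality, and \eqref{lp:sep} follows from the triangle inequality.

\paragraph{Constraint \eqref{lp:letter}.}
Components to the left of $v_t$ have slots below $2t$, and components to its right have slots above $2t$. A clean window with $\sigma_t=a$ therefore contributes exactly $b^{v_t}_{ij}/B$ to the left-hand side. Each $v\in V$ with $h(v)=a$ lies in $B$ windows, so the constraint holds.

\paragraph{Constraint \eqref{lp:ends}.}
Suppose that $i$ precedes $j$. Slot $0$ separates them only if $\rho(i)<z\le\rho(j)$, and slot $2l+1$ only if $\rho(i)<z+B\le\rho(j)$. The left-hand side is thus at most $2(\rho(j)-\rho(i))/B$. Every $v\in V$ counted by $\rho(j)-\rho(i)$ has $b^v_{ij}\ge\frac12$. Hence $\rho(j)-\rho(i)\le2\sum_{v\in V}b^v_{ij}$, and the constraint holds.\qed

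\end{document}
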